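# How Much Linearity Does Uniform-PAC Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Zhou and Gu (2021) proved that linear MDPs admit a uniform-PAC algorithm with sample complexity $\tilde O(d^3H^5/\epsilon^2)$, for arbitrary initial states. We determine how far their assumption can be weakened. Suppose that $Q^*$ is linear. Call a stage *regular* if its action-value function stays linear when the next action is replaced by the greedy action of an arbitrary parameter. We show that every irregular stage costs a factor $d$. With $m\ge1$ such stages, any algorithm can be forced to play $\tilde\Omega(d^{m+2}/\epsilon^2)$ episodes that are not $\epsilon$-optimal. For fixed $H$, we match this bound up to a factor $d$ in general, and up to logarithms when the irregular stages come last. In particular, linearity of $Q^*$ alone has complexity $\tilde\Theta(d^{H+1}/\epsilon^2)$. When all stages are regular, our algorithm recovers the bound of He et al. without linear transitions or Bellman completeness.

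## 1 Introduction

An algorithm is uniform-PAC if, with high probability, it bounds the number of $\epsilon$-suboptimal episodes for all $\epsilon$ at once (Dann et al., 2017). The FLUTE algorithm of He et al. (2021) has this property in linear Markov decision processes (MDPs).

Three forms of linearity appear in that work. The algorithm is motivated by the linearity of $Q^*$. This is deduced from the linearity of every $Q^\pi$. The proof uses the still stronger assumption that the transition kernel is linear. Linearity of $Q^*$ alone is known to allow exponentially hard instances (Weisz et al., 2021). Linearity of every $Q^\pi$ is known to suffice for finding one good policy from a fixed initial state (Weisz et al., 2023). This leaves the following question.

> *How much linearity does the guarantee of FLUTE require, and what is the price of having less?*

We answer it stage by stage, using a condition on policies that deviate from the optimal policy only once. Our contributions are as follows.

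- **A lower bound.** If the condition is dropped at any $m\ge1$ stages, the sample complexity is $\tilde\Omega(d^{m+2}/\epsilon^2)$. One such stage makes the factor $d^3$ of FLUTE necessary, and two make it unattainable.
- **A nearly matching upper bound.** We give a uniform-PAC algorithm for arbitrary initial states that loses one factor $d$ per irregular stage. For $m=0$ its sample complexity is $\tilde O(d^2(d+H)H^4/\epsilon^2)$. To our knowledge, this is the first uniform-PAC bound when only the functions $Q^\pi$ are linear.

For fixed $H$ and up to logarithms, the results are:

| Irregular stages | Lower bound | Upper bound |
|---|---|---|
| None | $d^2/\epsilon^2$ (known) | $d^3/\epsilon^2$ |
| Any $m\ge1$ stages | $d^{m+2}/\epsilon^2$ | $d^{m+3}/\epsilon^2$ |
| $H-m,\dots,H-1$, with $m\ge1$ | $d^{m+2}/\epsilon^2$ | $d^{m+2}/\epsilon^2$ |
| All (only $Q^*$ is linear) | $d^{H+1}/\epsilon^2$ | $d^{H+1}/\epsilon^2$ |

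**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$ and $[t]_+=\max\{t,0\}$. The symbol $O(\cdot)$ hides absolute constants. A tilde also hides logarithmic factors, whose degree may depend on $m$.

## 2 Related Work

### 2.1 Uniform-PAC bounds

After the tabular result of Dann et al. (2017) and the linear result of He et al. (2021), Wu et al. (2023) treated model classes of bounded eluder dimension. Zhang et al. (2024) obtained constant regret in approximately linear MDPs. These works all restrict the transition kernel. For linear MDPs, the optimal regret corresponds to the rate $d^2H^3/\epsilon^2$ (He et al., 2023), which we do not improve. We borrow from He et al. (2021) the idea of keeping a finite data set at each level of accuracy.

### 2.2 RL with linear value functions

For linear $Q^*$, Weisz et al. (2021) and Wang et al. (2021) proved exponential lower bounds. Weisz et al. (2021) also gave an upper bound of $\tilde O(H^5d^{H+1}/\epsilon^2)$ with a generative model. We are not aware of an earlier lower bound with this exponent. Our instance starts from the chain of nearly orthogonal vectors used in those two papers. We add a final stage based on random binning, in the manner of Wyner (1975).

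When every $Q^\pi$ is linear, Weisz et al. (2023) find an $\epsilon$-optimal policy for a fixed initial state with $\tilde O(d^7H^{11}/\epsilon^2)$ samples. They also allow misspecification. Mhammedi (2024) gave an oracle-efficient method. The idea that a failure of linearity constrains the unknown parameter comes from Weisz et al. (2023). Their test repeats a policy from the same initial state, which is impossible in our setting.

Our regression test is that of ELEANOR (Zanette et al., 2020), whose analysis assumes Bellman completeness. Acting optimistically over a nested set of parameters goes back to Wen and Van Roy (2013).

## 3 Preliminaries

We consider an episodic MDP with horizon $H$, a finite action set and transition kernels $\mathbb P_h$. Rewards lie in $[0,1]$, may be random, and have means $r_h(s,a)$. The features $\phi_h(s,a)\in\mathbb R^d$ are known and have norm at most $1$.

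In episode $k$ the agent chooses a deterministic policy $\pi_k$. The initial state $s_1^k$ may depend arbitrarily on the past and on $\pi_k$. Let
$$\Delta_k=V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k),\qquad N_\epsilon=|\{k\ge1:\Delta_k>\epsilon\}|.$$

**Definition 3.1.** An algorithm is *uniform-PAC* with sample complexity $N(\epsilon,\delta)$ if, with probability at least $1-\delta$, we have $N_\epsilon\le N(\epsilon,\delta)$ for all $\epsilon>0$.

For $w\in\mathbb R^d$, let $f_h(s,w)=\max_a\langle\phi_h(s,a),w\rangle$, and let $\pi_h^w(s)$ be the maximizer under a fixed tie-breaking rule. Set $f_{H+1}=0$. Fix a known bound $B\ge1$.

**Definition 3.2.** A stage $h<H$ is *regular* if for every $w\in\mathbb R^d$ there is $u_h(w)$, with $\|u_h(w)\|\le B$, such that for all $(s,a)$,
$$r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}\,Q^*_{h+1}\big(s',\pi_{h+1}^w(s')\big)=\langle\phi_h(s,a),u_h(w)\rangle .$$

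**Assumption 3.3.** For every $h$ we have $Q_h^*=\langle\phi_h,\theta_h^*\rangle$ with $\|\theta_h^*\|\le B$. Every stage of $[H-1]$ outside a known set $\mathcal I\subseteq[H-1]$ is regular.

We call the stages in $\mathcal I$ *irregular* and write $m=|\mathcal I|$.

**Remark 3.4.** The left side in Definition 3.2 is $Q_h^\pi$ for a policy that is optimal except at stage $h+1$. Hence $m=0$ holds whenever every $Q^\pi$ is linear with parameter norm at most $B$. This includes linear MDPs, with $B=2H\sqrt d$ (Jin et al., 2020, Lemma B.1).

The converse fails. Take two paths $s\to t\to v$ and $s'\to t'\to v'$. Give $s,s'$ equal features and $t,t'$ orthogonal features. Only the last stage pays, and it pays $1$ except for one action at $v$, which pays $0$. Then $m=0$, but some $Q^\pi$ is nonlinear and Bellman completeness fails.

## 4 Lower Bounds for Irregular Stages

**Key techniques of the construction.** The agent must guess a hidden label. After a wrong guess it may guess again, but the stakes shrink by a factor of about $\sqrt d$. Linearity of $Q^*$ is preserved because the optimal policy guesses correctly at its next opportunity. After $m$ wrong guesses, the signal in the reward has size about $\epsilon d^{-m/2}$.

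Such fast shrinkage is possible only if the label has few bits, and few bits are cheap to learn. We therefore hide the label as the bin of a codeword with $\Theta(d)$ bits. The rewards reveal almost nothing about the bin until they have revealed $\Omega(d)$ bits about the codeword.

**Theorem 4.1.** There are absolute constants $c,C>0$ such that the following holds. Let $\mathcal I\subseteq[H-1]$ have size $m\ge1$, let $0<\epsilon\le1/24$, and put $\ell=m\log d+\log(1/\epsilon)$. Suppose that $d\ge C\ell$. For every algorithm there is an MDP satisfying Assumption 3.3 with $B=1$ on which, with probability at least $3/4$, each of the first
$$N=\Big\lfloor\frac{c\,d^2}{\epsilon^2}\Big(\frac{c\,d}{\ell}\Big)^{m}\Big\rfloor$$
episodes has $\Delta_k>\epsilon$. The MDP has deterministic transitions and one initial state.

**Remark 4.2.** The bound concerns a single $\epsilon$, so it also applies to ordinary PAC algorithms. He et al. (2021) assume deterministic rewards. The theorem carries over with one more stage: replace the final Bernoulli reward by a transition to one of two states that pay $0$ and $1$. This creates no irregular stage.

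## 5 Uniform-PAC Bounds without Linear Transitions

**Intuition behind the algorithm.** Suppose an optimistic parameter $w$ for stage $h+1$ has a nonlinear Bellman backup. Regression then mispredicts the next reward and the next feature under $\pi^w_{h+1}$. The prediction error is an observable vector $D$. At a regular stage, $D$ is on average nearly orthogonal to $(1,\theta^*_{h+1})$, whatever $w$ was. A large value of $\langle D,(1,w)\rangle$ therefore gives a noisy linear constraint that separates $w$ from the truth.

**Details of the algorithm.** Each level $l\ge1$ has parameters
$$L_l=l+\log\frac{2dHB}{\delta},\qquad n_l=4Hd^2B^216^l,\qquad \nu_l=\frac1{H^2n_l},$$
$$\beta_l=C_1H\sqrt{dL_l},\qquad\gamma_l=C_2HL_l\sqrt{d(d+H)}.$$
Here $C_1$ is a large absolute constant, and $C_2$ is large relative to $C_1$. Let $\mathcal N_l$ be a $\nu_l$-net of the ball of radius $B$ in $\mathbb R^d$, with $\log|\mathcal N_l|=O(dL_l)$.

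Write $x_{k,h}=\phi_h(s_h^k,a_h^k)$. Level $l$ keeps initially empty sets of episodes $\mathcal C_h^l$, with $\mathcal C^l_0=\emptyset$, and matrices
$$\Sigma_{k,h}^l=B^{-2}I+\sum_{i\in\mathcal C_h^l,\ i<k}x_{i,h}x_{i,h}^\top .$$

> **Algorithm 1 (Optimism with deviation tests).**
>
> Let $\Theta_1$ be the set of $\theta=(\theta_1,\dots,\theta_H)$ with $\|\theta_h\|\le B$ and $0\le\langle\phi_h(s,a),\theta_h\rangle\le H$ for all $h,s,a$. For $k=1,2,\dots$:
>
> 1. Let $\pi_k$ be greedy for $Q_{k,h}(s,a)=\max_{\theta\in\Theta_k}\langle\phi_h(s,a),\theta_h\rangle$.
> 2. Run $\pi_k$. At each stage $h$, before observing the reward and the next state:
>    - choose a *witness* $\theta^{k,h}\in\Theta_k$ that attains $Q_{k,h}(s_h^k,a_h^k)$;
>    - for each $l\le k$, add $k$ to $\mathcal C_h^l$ if $k\in\mathcal C_{h-1}^l$ or $\|x_{k,h}\|_{(\Sigma^l_{k,h})^{-1}}>2^{-l}$.
> 3. Let $\Theta_{k+1}$ consist of the $\theta\in\Theta_k$ that pass all tests (T1) and (T2) at time $k+1$, for all $l\le k$.
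>
> If $\Theta_k$ becomes empty, act arbitrarily and record no more data.

To define the tests, fix $l$ and $h$ and drop them from the notation. Thus $x_i=x_{i,h}$, $r_i$ is the observed reward, and $s_i'=s_{h+1}^i$. Sums run over episodes in $\mathcal C_h^l$.

*The regression test*, used at every stage, is
$$\Big\|\theta_h-\Sigma_k^{-1}\sum_{i<k}x_i\big(r_i+f_{h+1}(s_i',\theta_{h+1})\big)\Big\|_{\Sigma_k}\le\beta. \tag{T1}$$

*The deviation tests* are used only for $h\in[H-1]\setminus\mathcal I$. For $k\in\mathcal C_h^l$, let $w_k=\theta^{k,h}_{h+1}$ and $\bar w_k=(1,w_k)$. Let $\tilde w_k\in\mathcal N$ be nearest to $w_k$. Define
$$z_i(w)=\Big(r_i,\ \phi_{h+1}\big(s_i',\pi_{h+1}^w(s_i')\big)\Big),\qquad D_k=\sum_{i<k}(x_k^\top\Sigma_k^{-1}x_i)\,z_i(\tilde w_k)-z_k(\tilde w_k).$$
If $\|x_k\|_{\Sigma_k^{-1}}>1$, set $D_k=0$ instead.

The tests weight each episode by the error it would have shown so far if a candidate $\vartheta=(\vartheta_1,\dots,\vartheta_H)$ were the truth. Define the overestimate and the action gap
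$$e_{k,t}(\vartheta)=\langle x_{k,t},\theta_t^{k,t}-\vartheta_t\rangle,\qquad g_{k,t}(\vartheta)=f_t(s_t^k,\vartheta_t)-\langle x_{k,t},\vartheta_t\rangle .$$
For $j\le h$, let $j_k$ be the first stage $t\ge j$ with $k\in\mathcal C_t^l$. Put
$$\omega_{k,h}^j(\vartheta)=\max_{j_k\le t\le h}\Big[e_{k,t}(\vartheta)+\sum_{j_k\le t'<t}g_{k,t'}(\vartheta)\Big]_+ .$$

There is one test for each $\vartheta\in\mathcal N^H$, each $j\le h$ and each integer $1\le q\le H^2n$. Its step size is
$$\eta_k=\frac{\sqrt d}{\gamma q}\,\omega_{k,h}^j(\vartheta)\cdot\mathbf 1\Big\{\sum_{i\le k}\omega_{i,h}^j(\vartheta)^2\le q^2\Big\}.$$
Define recursively
$$M_k=I+\sum_{i<k}D_iv_i^\top,\qquad v_k=\eta_kM_k^\top\bar w_k,\qquad\Lambda_k=2B^2I+\sum_{i<k}v_iv_i^\top .$$
The test is
$$\big\|M_k^\top(1,\theta_{h+1})\big\|_{\Lambda_k^{-1}}\le\gamma. \tag{T2}$$

**Theorem 5.1.** Under Assumption 3.3, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $\epsilon\in(0,H]$,
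$$N_\epsilon\le\frac{Cd^2H^4L^4}{\epsilon^2}\cdot(d+H)\,(CdH^2L)^m,\qquad L=(m+1)\log\frac{2dH^2B}{\delta\epsilon},$$
where $C$ is an absolute constant. If $\mathcal I=\{H-m,\dots,H-1\}$, the product $(d+H)(CdH^2L)^m$ can be replaced by the sum $d+H+(CdH^2L)^m$.

**Remark 5.2.** For $m=0$ and $B=2H\sqrt d$, the bound is $O(d^2(d+H)H^4L^4/\epsilon^2)$. Up to a constant, this is no larger than the bound of FLUTE, including its four logarithms. Integrating over $\epsilon$ gives regret $\tilde O(dH^2\sqrt{(d+H)K})$ in $K$ episodes.

**Computational complexity.** The result is statistical. Algorithm 1 uses exponentially many tests and optimizes over a nonconvex set. Unlike FLUTE, it is not computationally efficient.

## 6 Proof Outline

Appendix A proves Theorem 4.1. The proof of Theorem 5.1, in Appendix B, fixes one level and has three steps.

**Step 1: A determinant controls the nonlinearity.** Each update multiplies $\det M_k$ by $1+\eta_k\langle D_k,\bar w_k\rangle$. Test (T2) keeps this determinant small. This bounds the weighted sum of Bellman residuals at a regular stage, even if no initial state or policy is ever repeated.

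**Step 2: Errors add at regular stages and multiply at irregular ones.** The weights $\omega$ turn the bound of Step 1 into a bound on the sum of squared errors. At an irregular stage only regression is available, and this sum grows by a factor $\tilde O(dH^2)$.

**Step 3: From squared errors to uniform-PAC.** At a sufficiently high level, the unrecorded part of each episode loses at most $\epsilon/2$. Step 2 bounds the number of episodes whose recorded part loses more than $\epsilon/2$ in expectation.

## 7 Conclusion and Future Work

The statistical guarantee of He et al. (2021) needs only linear $Q^*$ and linearity under one greedy deviation. Each stage without the second property costs a factor $d$.

A gap of one factor $d$ remains for $m=0$ and for general positions of the irregular stages. We have not optimized the dependence on $H$. Our hard instance uses exponentially many actions, and we do not address small action sets or efficient algorithms.

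## A Proof of Theorem 4.1

The notation in Appendices A and C is independent of Section 5. Set
$$p=\lfloor d/2\rfloor-1,\quad J=\lceil d^{m+3}/\epsilon^2\rceil,\quad n=\lceil e^{p/1000}\rceil,\quad T=e^{p/4000},\quad\alpha=3\epsilon .$$
Take $c\le1$ and $C$ large. Then $p$ is as large as we wish, and
$$p\ge d/3,\qquad\log J\le5\ell\le p/10^4,\qquad mN/J\le m/d\le0.1 .$$

**Labels.** Let $\chi=2\sqrt{\log J/p}$. By Hoeffding's inequality for random sign vectors and a union bound, there are unit vectors $v_1,\dots,v_J\in\mathbb R^p$ with $|\langle v_i,v_j\rangle|\le\chi$ for $i\ne j$. Put $u_j=(v_j,\sqrt{2\chi})/\sqrt{1+2\chi}$ and $\kappa=\chi/(1+2\chi)$. The $u_j$ are unit vectors, and
$$\kappa\le\langle u_i,u_j\rangle\le3\kappa\quad(i\ne j),\qquad\kappa^2\le60\ell/d,\qquad\kappa\le1/9. \tag{1}$$
Let $W(i,j)=\langle u_i,u_j\rangle\mathbf 1\{i\ne j\}$.

**Codewords.** Let $\mu$ be $N(0,I_p/p)$ conditioned on $\|z\|\le2$. Write $\bar z=\mathrm{sign}(z)/\sqrt p$. Let $\mathcal F$ be the family of functions
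$$F(z)=\prod_{k=1}^N\big(\tfrac12+\alpha\lambda_k\langle y_k,z\rangle\big),$$
where $y_k\in\{\pm p^{-1/2}\}^p$ and each $\lambda_k$ has the form $\prod_{t=1}^mW(j_{t-1},j_t)$. Each factor lies in $[1/4,3/4]$ when $\|z\|\le2$. Write $\hat F=F/\int F\,d\mu$.

The action set is $\mathcal A=[J]\times[n]$. The *label* of an action $(j,t)$ is $j$.

**Lemma A.1.** There are vectors $(z_a)_{a\in\mathcal A}$ of norm at most $2$ such that:

1. $\langle\bar z_a,z_a\rangle\ge0.6$, and $\langle\bar z_{a'},z_a\rangle\le0.2$ for all $a'\ne a$.
2. For all $F\in\mathcal F$ and $j\in[J]$,
$$\frac1n\sum_{t=1}^n\hat F(z_{(j,t)})\ge\int\min\{\hat F,T\}\,d\mu-0.05 .$$

**The MDP.** The *decision stages* are $1=h_0<h_1<\dots<h_m$, where $\{h_1,\dots,h_m\}=\{h+1:h\in\mathcal I\}$. For $\lambda\in[0,1]$, define the following vectors of $\mathbb R^{2p+2}$, padded with zeros to dimension $d$:
$$\psi(\lambda,j)=(1,\lambda u_j,0)/\sqrt2,\qquad\psi'(\lambda,a)=(1,0,\lambda\bar z_a)/\sqrt2 .$$
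Stage $1$ has a single state. A later state is either *open*, written $(\lambda,i)$ with $i\in[J]$, or *closed*, written $[x]$ with $x$ one of the vectors above. An action $a$ with label $j$ has the following feature.

| State and stage | Feature |
|---|---|
| Stage $1$ | $\psi(1,j)$ |
| $(\lambda,i)$ at $h_1,\dots,h_{m-1}$ | $\psi(\lambda W(i,j),j)$ |
| $(\lambda,i)$ at $h_m$ | $\psi'(\lambda W(i,j),a)$ |
| $(\lambda,i)$ at other stages | $\psi(\lambda,i)$ |
| $[x]$ | $x$ |

The secret is an action $a^*$ with label $j^*$. The feature map does not depend on it. Let $z^*=z_{a^*}$, $\sigma=\langle\bar z^*,z^*\rangle\in[0.6,2]$, and
$$\theta=\sqrt2\,\big(\tfrac12,\ \alpha\sigma u_{j^*},\ \alpha z^*\big).$$

Closed states never change. From any other state, an action with feature $\psi(\lambda,j)$ and $j\ne j^*$ leads to $(\lambda,j)$. In all remaining cases, an action with feature $x$ leads to $[x]$. The only nonzero reward is at stage $H$. It is Bernoulli with mean $\langle\phi_H(s,a),\theta\rangle\in[1/4,3/4]$.

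**Lemma A.2.** This MDP satisfies Assumption 3.3 with $\theta_h^*=\theta$ and $B=1$. Any policy whose first action has a label other than $j^*$ has gap greater than $\epsilon$.

*Proof of Theorem 4.1.* We draw $a^*$ uniformly. By averaging, it suffices to treat a deterministic algorithm.

Let $E_j$ be the event that label $j$ is used at one of the stages $h_0,\dots,h_{m-1}$ in the first $N$ episodes. By Lemma A.2, it suffices to show that $E_{j^*}$ has probability at most $1/4$.

For $\|z\|\le2$, define an auxiliary environment in which no state closes before the action at $h_m$. If that action has feature $\psi'(\lambda,a)$, the final reward has mean $\frac12+\alpha\lambda\langle\bar z_a,z\rangle$. Let $P_z$ be the law of the transcript $\tau$ of $N$ episodes in this environment. The true MDP agrees with the environment for $z^*$ until $E_{j^*}$ occurs. So the probability to be bounded is
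$$\frac1J\sum_jP^j(E_j),\qquad\text{where } P^j=\frac1n\sum_tP_{z_{(j,t)}} .$$

For each possible transcript, $F_\tau(z)=P_z(\tau)$ belongs to $\mathcal F$. Consider the joint law of $z\sim\mu$ and $\tau\sim P_z$. Let $P$ be the marginal law of $\tau$, and let $I=\mathbb E\log\hat F_\tau(z)$ be the mutual information.

Given any past, the posterior of $z$ is $N(0,I_p/p)$ times a log-concave function. By Lemma E.3, the next reward mean has posterior variance at most $\alpha^2(3\kappa)^{2m}/p$. The Bernoulli divergence satisfies $\mathrm{kl}(q,q')\le\frac{16}3(q-q')^2$ for $q'\in[1/4,3/4]$. The chain rule and (1) therefore give, for $c\le1/540$,
$$I\le\frac{48N\epsilon^2(3\kappa)^{2m}}p\le\frac{48cd^2(540c)^m}{p}\le432\,cp .$$
Since $\mathbb E[1/\hat F_\tau(z)]=1$, the negative part of $\log\hat F_\tau(z)$ has mean at most $1$. For small $c$ and large $p$, Markov's inequality gives
$$\Pr\big(\hat F_\tau(z)>T\big)\le\frac{I+1}{\log T}\le0.1 .$$

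By Lemma A.1(2),
$$\begin{aligned}P^j(E_j^c)&=\sum_{\tau\notin E_j}P(\tau)\,\frac1n\sum_t\hat F_\tau(z_{(j,t)})\\&\ge\sum_{\tau\notin E_j}P(\tau)\Big(0.95-\int\hat F_\tau\mathbf 1\{\hat F_\tau>T\}\,d\mu\Big)\ \ge\ P(E_j^c)-0.15 .\end{aligned}$$
A transcript lies in at most $mN$ of the events $E_j$. Hence $\frac1J\sum_jP^j(E_j)\le mN/J+0.15\le1/4$. ∎

## B Proof of Theorem 5.1

We fix a level and drop its index, except in $L_l$. By construction $\mathcal C_1\subseteq\dots\subseteq\mathcal C_H$. Define
$$b_{k,h}=\min\{1,\|x_{k,h}\|_{\Sigma_{k,h}^{-1}}\},\qquad\Phi=2d\log(1+nB^2)=O(dL_l).$$

**Lemma B.1.** We have $|\mathcal C_H|\le n$ and $\sum_{k\in\mathcal C_h}b_{k,h}^2\le\Phi$ for each $h$.

Fix $\vartheta^*\in\mathcal N^H$ with $\|\vartheta_h^*-\theta_h^*\|\le\nu$ for all $h$. Let $\xi_{k,h}=r_h^k+V^*_{h+1}(s_{h+1}^k)-Q_h^*(s_h^k,a_h^k)$, where $r_h^k$ is the observed reward. Norms of sequences indexed by $k\in\mathcal C_h$ are Euclidean.

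**Lemma B.2.** There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which $\theta^*\in\Theta_k$ for all $k$. Moreover, on $\mathcal E$, for all levels and all $j\le h$, the sequence $\tilde\omega_k=\omega_{k,h}^j(\vartheta^*)$ satisfies
$$\sum_{k\in\mathcal C_h}\tilde\omega_k\xi_{k,h}\le\beta(\|\tilde\omega\|+1).$$

From now on we work on $\mathcal E$. When $e$, $g$ and $\omega$ have no argument, they are evaluated at $\theta^*$. By optimism,
$$e_{k,h}-g_{k,h}=\max_aQ_{k,h}(s_h^k,a)-V_h^*(s_h^k)\ge0, \tag{2}$$
so $0\le g_{k,h}\le e_{k,h}\le H$. Put $e_{k,H+1}=g_{k,H+1}=0$ and
$$y_{k,h}=e_{k,h}-(e_{k,h+1}-g_{k,h+1}),\qquad Z_j^2=\sum_{k\in\mathcal C_H}(\omega_{k,H}^j)^2,\qquad Z_{H+1}=0 .$$
Then $|y_{k,h}|\le H$ and $y_{k,h}\le e_{k,h}$. Also, $Z_j$ is nonincreasing in $j$, and $\sum_{k\in\mathcal C_h}e_{k,h}^2\le Z_h^2$.

**Lemma B.3.** For every $j$,
$$\frac{Z_j^2}4\le\sum_{h\ge j}\sum_{k\in\mathcal C_h}\omega_{k,h}^jy_{k,h}.$$

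**Lemma B.4.** There is a deterministic $\Gamma=O(\sqrt d\,\gamma L_l)$ such that, for $h\in[H-1]\setminus\mathcal I$ and $j\le h$,
$$\sum_{k\in\mathcal C_h}\omega_{k,h}^jy_{k,h}\le\Gamma(Z_j+1).$$

**Lemma B.5.** For all $k,h$ and $\theta\in\Theta_k$, we have $\|\theta_h-\theta_h^*\|_{\Sigma_{k,h}}\le H(2\beta+Z_{h+1})$.

*Proof of Theorem 5.1.* **Bounding $Z_1$.** Let $h\in\mathcal I\cup\{H\}$. Lemma B.5 and $e_{k,h}\le H$ give
$$y_{k,h}\le e_{k,h}\le H(2\beta+Z_{h+1})\,b_{k,h}.$$
By Cauchy–Schwarz and Lemma B.1, the conclusion of Lemma B.4 holds at this stage with $\Gamma_h=H(2\beta+Z_{h+1})\sqrt\Phi$ in place of $\Gamma$.

Set $\Gamma_h=\Gamma$ at the other stages, and $T_j=\sum_{h\ge j}\Gamma_h\ge\beta$. Lemma B.3 gives $Z_j^2/4\le T_j(Z_j+1)$, so $Z_j\le8T_j$. With $A=11H\sqrt\Phi$, it follows that
$$T_H\le A\beta,\qquad T_h\le AT_{h+1}\quad(h\in\mathcal I),\qquad T_h=T_{h+1}+\Gamma\quad(h\in[H-1]\setminus\mathcal I).$$
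Thus $Z_1\le\bar Z:=8A^m(A\beta+H\Gamma)$. If $\mathcal I=\{H-m,\dots,H-1\}$, we may instead take $\bar Z=8(A^{m+1}\beta+H\Gamma)$. Here
$$A^2=O(dH^2L_l),\qquad(A\beta)^2=O(d^2H^4L_l^2),\qquad(H\Gamma)^2=O\big(d^2(d+H)H^4L_l^4\big). \tag{3}$$

**Recorded steps.** Let $\mathcal H_k$ be the history up to and including $s_1^k$. Let
$$G_k=\sum_{h:\,k\in\mathcal C_h}g_{k,h}\in[0,H^2].$$
On $\mathcal E$ we have $G_k\le\omega^1_{k,H}$ for $k\in\mathcal C_H$, so $\sum_kG_k^2\le\bar Z^2$.

Any $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply this conditionally to $G_k^2/H^4$, and use Ville's inequality with failure probability $\delta2^{-l-1}$. Together with $\mathcal E$, this shows that with probability at least $1-\delta$, at every level,
$$\sum_k\mathbb E[G_k^2\mid\mathcal H_k]\le2\bar Z^2+2H^4\log(2^{l+1}/\delta)=O(\bar Z^2). \tag{4}$$

**Unrecorded steps.** Let $R=H(2\beta+\bar Z)$. On $\mathcal E$, we have $\theta^*\in\Theta_k$ and $\|\theta_h-\theta_h^*\|_{\Sigma_{k,h}}\le R$ for all $\theta\in\Theta_k$ and all $h$. These two properties are determined by $\mathcal H_k$. For $k\ge l$, they imply $g_{k,h}\le e_{k,h}\le R2^{-l}$ at every unrecorded step of every possible trajectory. The performance difference identity now gives
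$$\Delta_k=\mathbb E\Big[\sum_hg_{k,h}\,\Big|\,\mathcal H_k\Big]\le HR2^{-l}+\mathbb E[G_k\mid\mathcal H_k]. \tag{5}$$

**Choosing the level.** Given $\epsilon$, let $Y=2dH^2B/(\delta\epsilon)\ge2$ and $l=\lceil C_3(m+1)\log Y\rceil$. Then $L_l\le(C_3+3)L\le(C_3+3)Y^2$. By (3), $R\le(C'dHL_l)^{m+4}$ for a constant $C'$ independent of $C_3$. Hence, for a large absolute constant $C_3$,
$$2HR/\epsilon\le Y\big(C'(C_3+3)Y^3\big)^{m+4}\le2^l .$$
By (5), every episode $k\ge l$ with $\Delta_k>\epsilon$ has $\mathbb E[G_k^2\mid\mathcal H_k]>\epsilon^2/4$. So (4) yields $N_\epsilon\le l+O(\bar Z^2/\epsilon^2)$. Substituting (3) proves both bounds. ∎

## C Proofs of the Lemmas in Appendix A

### C.1 Proof of Lemma A.1

Draw the $z_a$ independently from $\mu$.

Under $N(0,I_p/p)$, the function $\langle\bar z,z\rangle=\|z\|_1/\sqrt p$ is $1$-Lipschitz with mean $\sqrt{2/\pi}>0.79$. Also, $\|z\|\le2$ has probability at least $3/4$. Gaussian concentration gives $\mu(\langle\bar z,z\rangle<0.6)\le2e^{-p/60}$.

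For $a'\ne a$, the signs of $z_{a'}$ are uniform and independent of $z_a$. Hoeffding's inequality gives $\Pr(\langle\bar z_{a'},z_a\rangle>0.2)\le e^{-p/200}$. Since $(Jn)^2\le4e^{0.0022p}$, property 1 fails with probability below $1/2$ for large $p$.

For fixed $F$ and $j$, apply Hoeffding's inequality to $\min\{\hat F,T\}$. Property 2 fails with probability at most
$$\exp\big(-n/(200T^2)\big)\le\exp\big(-e^{p/2000}/200\big).$$
The family $\mathcal F$ does not depend on the codewords, and $|\mathcal F|\le(2^pJ^{m+1})^N$. Since $N\le J\le e^{p/10^4}$, we have $\log(J|\mathcal F|)\le3p^2e^{p/10^4}$. By a union bound, property 2 also fails with probability below $1/2$ for large $p$. ∎

### C.2 Proof of Lemma A.2

We have $\|\theta\|^2\le\frac12+16\alpha^2\le1$. The identity $Q_H^*=\langle\phi_H,\theta\rangle$ holds by definition. For backward induction, we must show that each pair $(s,a)$ with successor $s'$ satisfies
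$$\max_{a'}\langle\phi_{h+1}(s',a'),\theta\rangle=\langle\phi_h(s,a),\theta\rangle .$$

If $s'$ is closed or $h+1$ is not a decision stage, all features at $s'$ equal $\phi_h(s,a)$, and the identity is immediate. This also shows that every $h\notin\mathcal I$ is regular, with $u_h(w)=\theta$.

Otherwise $s'=(\lambda,i)$ with $i\ne j^*$. The right side equals $\frac12+V$, where
$$V=\alpha\sigma\lambda\langle u_i,u_{j^*}\rangle\ge\alpha\sigma\lambda\kappa .$$
Let $a'$ have label $j$.

- If $h+1\ne h_m$, its value is $\frac12+\alpha\sigma\lambda W(i,j)\langle u_j,u_{j^*}\rangle$. The second term equals $V$ for $j=j^*$. Otherwise it is at most $9\alpha\sigma\lambda\kappa^2\le V$.
- If $h+1=h_m$, its value is $\frac12+\alpha\lambda W(i,j)\langle\bar z_{a'},z^*\rangle$. The second term equals $V$ for $a'=a^*$. Otherwise it is at most $0.6\alpha\lambda\kappa\le V$.

This completes the induction. A first action with a wrong label has gap at least $\alpha\sigma(1-3\kappa)\ge1.2\epsilon$. ∎

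## D Proofs of the Lemmas in Appendix B

### D.1 Proof of Lemma B.1

Consider the first $t$ episodes added to $\mathcal C_h$ whose feature has $\|x_{k,h}\|_{\Sigma_{k,h}^{-1}}>2^{-l}$. Removing all other episodes from $\Sigma_{k,h}$ only increases these norms. Lemma E.2 gives
$$t4^{-l}\le2d\log(1+tB^2)\le2dB\sqrt t,$$
so $t\le n/H$. Every recorded episode is of this kind at some stage, so $|\mathcal C_H|\le n$. The second claim follows from Lemma E.2. ∎

### D.2 Proof of Lemma B.2

We apply Lemma E.1 to four families of sequences at each level. Each family receives total failure probability $\delta2^{-l-3}$, split equally among its members. The decision to record step $(k,h)$, the weights, and the vectors $x_k,\tilde w_k,v_k$ are all determined before that step's reward and transition. We again drop $h$.

*First family.* Apply the lemma to $(x_k,\xi_k)$ for each $h$. At $\theta^*$, the left side of (T1) is
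$$\Big\|B^{-2}\theta_h^*-\sum_{i<k}x_i\xi_i\Big\|_{\Sigma_k^{-1}}\le1+O(H\sqrt{dL_l})\le\beta .$$

*Second family.* Let $h\in[H-1]\setminus\mathcal I$ and $\bar w^*=(1,\theta_{h+1}^*)$. For $w\in\mathcal N$, put
$$\xi_k(w)=\langle z_k(w),\bar w^*\rangle-\langle x_k,u_h(w)\rangle .$$
By regularity, these are martingale differences bounded by $H$. Let $\hat u_k(w)=\Sigma_k^{-1}\sum_{i<k}x_i\langle z_i(w),\bar w^*\rangle$. Since $\log|\mathcal N|=O(dL_l)$, the same calculation gives $\|\hat u_k(w)-u_h(w)\|_{\Sigma_k}\le\beta$ for all $k$ and $w\in\mathcal N$.

It follows that
$$\langle D_k,\bar w^*\rangle=\zeta_k-\xi_k',\qquad|\zeta_k|\le\beta b_k,$$
where $\zeta_k=\langle x_k,\hat u_k(\tilde w_k)-u_h(\tilde w_k)\rangle$ and $\xi_k'=\xi_k(\tilde w_k)$. Both are set to zero when $\|x_k\|_{\Sigma_k^{-1}}>1$. The $\xi'_k$ are martingale differences bounded by $H$.

*Third family.* Apply the lemma to $(v_k,\xi_k')$ for each deviation test. Each witness passes (T2), so $\|v_k\|_{\Lambda_k^{-1}}\le\eta_k\gamma$. By construction $\sum_k\eta_k^2\le d/\gamma^2$. Lemma E.2 therefore gives, surely,
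$$\log\det\big(\Lambda_k/(2B^2)\big)\le\gamma^2\sum_i\eta_i^2\le d. \tag{6}$$
The logarithm of the number of tests is $O(dHL_l)$. We have
$$M_k^\top\bar w^*=\bar w^*+\sum_{i<k}v_i\zeta_i-\sum_{i<k}v_i\xi_i'.$$
Bounding the middle term by (9) below, we obtain
$$\|M_k^\top\bar w^*\|_{\Lambda_k^{-1}}\le1+\beta\sqrt\Phi+O(H\sqrt{dHL_l})\le\gamma .$$
Thus $\theta^*$ passes every test.

*Fourth family.* Apply the lemma in dimension one, with $\lambda=1$, to $(\tilde\omega_k,\xi_k)$ for each $j\le h$. Since $\tilde\omega_k=O(H^2)$, we have $\log(1+\|\tilde\omega\|^2)=O(L_l)$. This gives the last claim. ∎

### D.3 Proof of Lemma B.3

Fix $k\in\mathcal C_H$. Abbreviate $\omega_h=\omega_{k,h}^j$, drop $k$ from $e,g,y$, and set $\omega_{j_k-1}=0$. Define
$$S_h=\sum_{j_k\le t<h}g_t,\qquad G=S_{H+1},\qquad F_h=\sum_{t\ge h}y_t=e_h+\sum_{t>h}g_t .$$
Because $g_t\le e_t$, we have $S_h\le\omega_{h-1}$.

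Suppose $\omega_{h-1}<u\le\omega_h$. Then $\omega_h=e_h+S_h$, and therefore
$$F_h\ge G-S_h\ge G-u,\qquad F_h\ge e_h=\omega_h-S_h\ge u-G .$$
Summation by parts gives
$$\sum_{h\ge j_k}\omega_hy_h=\sum_{h\ge j_k}(\omega_h-\omega_{h-1})F_h\ge\int_0^{\omega_H}|G-u|\,du\ge\frac{\omega_H^2}4 .$$
Summing over $k$ proves the lemma. ∎

### D.4 Proof of Lemma B.4

We drop $h$ and sum over $k\in\mathcal C_h$. Define the residual of the witness,
$$\rho_k=\langle x_k,\theta_h^{k,h}\rangle-r_k-f_{h+1}(s_k',w_k).$$
Since $f_{h+1}(s_k',w_k)\le\max_aQ_{k,h+1}(s_k',a)$, identity (2) gives $y_k\le\rho_k+\xi_k$. Also $|\rho_k|\le2H$.

**Relating $\rho_k$ to $D_k$.** We claim that
$$|\rho_k-\langle D_k,\bar w_k\rangle|\le\beta b_k+4\nu\sqrt n,\qquad\|D_k\|\le3\sqrt n. \tag{7}$$
If $\|x_k\|_{\Sigma_k^{-1}}>1$, this holds because $D_k=0$ and $\beta\ge2H$.

Otherwise the coefficients $c_i=x_k^\top\Sigma_k^{-1}x_i$ satisfy $\sum_{i<k}c_i^2\le1$, so $\sum_{i<k}|c_i|\le\sqrt n$. This bounds $\|D_k\|$. Next, $\langle z_i(\tilde w_k),\bar w_k\rangle$ is within $2\nu$ of $r_i+f_{h+1}(s_i',w_k)$. Finally, the witness passes (T1), so
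$$\Big|\langle x_k,\theta_h^{k,h}\rangle-\sum_{i<k}c_i\big(r_i+f_{h+1}(s_i',w_k)\big)\Big|\le\beta b_k .$$
These facts give (7). In particular, $|\langle D_k,\bar w_k\rangle|\le2\beta$.

**The determinant.** Let $\tilde\omega_k=\omega_{k,h}^j(\vartheta^*)$. Then $|\tilde\omega_k-\omega_{k,h}^j|\le2H\nu$, so
$$\|\tilde\omega\|\le\min\{Z_j,H^2\sqrt n\}+2 .$$
Consider the test indexed by $\vartheta^*$, $j$ and $q=\lfloor\|\tilde\omega\|\rfloor+1\le H^2n$. Its step sizes are $\eta_k=\sqrt d\,\tilde\omega_k/(\gamma q)$ throughout. Let $M$ and $\Lambda$ be its final matrices, and put $t_k=\eta_k\langle D_k,\bar w_k\rangle$.

Each update replaces $M_k$ by $(I+\eta_kD_k\bar w_k^\top)M_k$. Hence $\det M=\prod_k(1+t_k)$. Moreover, $\sum_kt_k^2\le4\beta^2d/\gamma^2\le1/4$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
$$\log\det M\ge\sum_kt_k-\tfrac14 .$$

For an upper bound, let $u$ be a unit vector. By (9) and (7),
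$$\|M^\top u\|_{\Lambda^{-1}}\le\frac1{\sqrt2B}+\Big(\sum_k\langle D_k,u\rangle^2\Big)^{1/2}\le\frac1{\sqrt2B}+3n .$$
This bounds every singular value of $\Lambda^{-1/2}M^\top$. Together with (6), it gives
$$\log\det M\le\tfrac d2+(d+1)\log(1+5Bn)=O(dL_l).$$
Comparing the two bounds yields
$$\sum_k\tilde\omega_k\langle D_k,\bar w_k\rangle\le O(\sqrt d\,\gamma L_l)\,(\|\tilde\omega\|+1). \tag{8}$$

**Conclusion.** Replacing $\omega$ by $\tilde\omega$ changes $\sum_k\omega_{k,h}^jy_k$ by at most $2H^2n\nu=2$. The weights are nonnegative, so (7) and Lemmas B.1 and B.2 give
$$\sum_k\tilde\omega_ky_k\le\sum_k\tilde\omega_k\langle D_k,\bar w_k\rangle+\|\tilde\omega\|\big(\beta\sqrt\Phi+4\big)+\beta(\|\tilde\omega\|+1).$$
Now apply (8), $\beta\sqrt\Phi\le\gamma$ and $\|\tilde\omega\|\le Z_j+2$. ∎

### D.5 Proof of Lemma B.5

Both $\theta$ and $\theta^*$ pass (T1) at time $k$. By (9),
$$\|\theta_h-\theta_h^*\|_{\Sigma_{k,h}}\le2\beta+\|\zeta\|,\qquad\zeta_i=f_{h+1}(s_{h+1}^i,\theta_{h+1})-V_{h+1}^*(s_{h+1}^i),$$
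where $i\in\mathcal C_h$ and $i<k$. For $h=H$ we have $\zeta=0$.

Let $h<H$. Since $\theta\in\Theta_k\subseteq\Theta_i$, identity (2) gives $\zeta_i\le e_{i,h+1}$. Evaluating $\theta_{h+1}$ at the action actually played gives
$$\zeta_i\ge\langle x_{i,h+1},\theta_{h+1}-\theta_{h+1}^*\rangle-g_{i,h+1}.$$
Therefore $|\zeta_i|\le e_{i,h+1}+|\langle x_{i,h+1},\theta_{h+1}-\theta^*_{h+1}\rangle|$. Because $\mathcal C_h\subseteq\mathcal C_{h+1}$,
$$\|\zeta\|\le Z_{h+1}+\|\theta_{h+1}-\theta_{h+1}^*\|_{\Sigma_{k,h+1}} .$$
Backward induction and the monotonicity of $Z_j$ complete the proof. ∎

## E Auxiliary Lemmas

In the first two lemmas, $\Lambda_k=\lambda I+\sum_{i<k}v_iv_i^\top$ with $\lambda>0$.

**Lemma E.1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $v_i$ be predictable vectors and $\xi_i$ martingale differences with $|\xi_i|\le H$. With probability at least $1-\delta'$, for all $k$,
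$$\Big\|\sum_{i<k}v_i\xi_i\Big\|_{\Lambda_k^{-1}}^2\le H^2\big(\log\det(\Lambda_k/\lambda)+2\log(1/\delta')\big).$$

**Lemma E.2** (Abbasi-Yadkori et al., 2011, Lemma 11 and its proof). We have $\det(\Lambda_k/\lambda)=\prod_{i<k}(1+\|v_i\|_{\Lambda_i^{-1}}^2)$. If $v_1,\dots,v_t\in\mathbb R^d$ have norm at most $1$, then
$$\sum_{i\le t}\min\{1,\|v_i\|^2_{\Lambda_i^{-1}}\}\le2d\log(1+t/\lambda).$$

We also use that, for any real numbers $\zeta_i$,
$$\Big\|\sum_{i<k}v_i\zeta_i\Big\|_{\Lambda_k^{-1}}\le\|\zeta\|. \tag{9}$$
This holds because $V^\top(\lambda I+VV^\top)^{-1}V\preceq I$ for every matrix $V$.

**Lemma E.3** (Brascamp and Lieb, 1976). Suppose the density of $z\in\mathbb R^p$ is proportional to $e^{-p\|z\|^2/2}$ times a log-concave function. Then $\mathrm{Var}\langle y,z\rangle\le\|y\|^2/p$ for every $y$.
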